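# Cross-Validation of Nearest-Neighbor Bandwidths without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract:** The variable kernel estimate of Breiman, Meisel and Purcell gives each observation a bandwidth equal to its $k$th nearest-neighbor distance, and Burman and Nolan truncate this bandwidth at a level $\tau$. Let the kernel be regular, radially decreasing and supported in the unit ball, and let the density belong to $L^q(\mathbb R^d)$ for some $q>2$. It is shown that cross-validation over all $k\ge2$ and all $\tau$, or over any subfamily, almost surely attains the smallest available ISE, up to a factor $1+o(1)$ and an additive term $(\log n)^a/n$. The additive term can be dropped if $d\ge3$, if $d=2$ and some positive moment is finite, or if $d=1$ and a moment of order greater than one is finite. For the Cauchy density and a suitable range of $k$ it cannot be dropped.

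**keywords:** density estimation, nearest-neighbor distance, truncation, cross-validation, oracle inequality, Poisson process.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with distribution $P$ and density $p$ on $\mathbb R^d$. For a kernel $\omega$ put $\omega_h=h^{-d}\omega(\cdot/h)$. Let $R_i$ be the distance from $X_i$ to the $k$th nearest of the other observations, with $R_i=\infty$ if there are fewer than $k$ of them. For $\theta=(k,\tau)$ define
$$\tilde p_\theta(x)=\frac1n\sum_i\omega_{h_i}(x-X_i),\qquad h_i=\min(R_i,\tau).$$
The case $\tau=\infty$ is the estimate of Breiman, Meisel and Purcell (1977), and $k=n$ is the fixed-bandwidth estimate. The hybrids in between are due to Burman and Nolan (1989). The loss and the selection criterion are
$$ISE(\theta)=\int(\tilde p_\theta-p)^2,\qquad CV(\theta)=\int\tilde p_\theta^2-\frac{2}{n(n-1)}\sum_{i\ne j}\omega_{h_i}(X_i-X_j).$$

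For fixed bandwidths, Stone (1984) proved that cross-validation is asymptotically optimal whenever the density and its one-dimensional marginals are bounded; see also Nolan and Pollard (1987). Less is known when the bandwidths are computed from the sample. The closest result is Lemma 4 of Burman and Nolan (1989), which proves optimality in probability for the criterion above. It assumes that:

- $d=1$ and $n^\delta\le k\le n^{1-\delta}$;
- $\tau=tk/n$ for a constant $t$ fixed in advance;
- $p$ is bounded and continuously differentiable, and $\{p=1/(2t)\}$ has measure zero.

They remark that a Lipschitz density would suffice.

Hall (1992) proves optimality of a weighted cross-validation for the square root law of Abramson (1982), with a compactly supported weight. Devroye and Lugosi (2000) show that general location-dependent bandwidths cannot be tuned optimally in $L^1$. Zhao and Lai (2020) find rates for nearest-neighbor estimates centered at the point of estimation, and Azadkia (2019) treats the choice of $k$ in regression.

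This paper extends the theorem of Burman and Nolan to every dimension and to every density in $L^q$, $q>2$, with almost sure convergence. The density may be discontinuous or unbounded. The truncation level may be chosen together with $k$, or truncation may be omitted. Their restriction on $k$ can also be removed, outright if $d\ge3$ and under a moment condition if $d\le2$. The Cauchy density shows that the moment threshold for $d=1$ cannot be lowered.

Burman and Nolan observed in simulations that the hybrid does at least as well as the best fixed-bandwidth estimate. For the jointly cross-validated $\tilde p_\theta$, an asymptotic form of this observation follows from the results below.

Section 2 describes the idea of the proof. The results are stated in Section 3 and proved in Section 4. Three auxiliary lemmas are proved in the Appendix.

## 2. Truncation

This section is heuristic and is not used in the proofs.

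Burman and Nolan compare the nearest-neighbor distance at $x$ with the radius of the ball about $x$ that has probability $k/n$. Truncation confines the comparison to a region where $p$ is bounded below, and smoothness then makes the two radii close. Without these conditions they can be far apart. If the boundary of the ball lies in a nearly empty shell, one extra observation can change many bandwidths by a large factor.

The remedy is to charge this instability to the loss. A symmetric kernel spreads mass outward. Hence $\tilde p_\theta$ either puts mass in the empty shell or distorts the mass inside it, and both increase the ISE. Lemma 4 expresses this as a deterministic inequality.

The inequality is used twice. It bounds the fluctuations of the criterion, and it bounds its bias. A bias is present because $h_i$ is not recomputed when $X_j$ is left out. It must be shown to be $o(1/k+ISE)$, with no logarithm lost.

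## 3. Asymptotics

Throughout, $\omega(y)=w(|y|)$ is a probability density. The function $w$ is nonincreasing and Lipschitz on $[0,\infty)$, vanishes on $[1,\infty)$, and has a derivative of bounded variation. This covers the kernels of Burman and Nolan, as well as the Epanechnikov kernel.

Let $\Theta_n$ consist of all $(k,\tau)$ with $2\le k\le n$ and $0<\tau\le\infty$, except $(n,\infty)$. For a nonempty set $\Theta_n'\subset\Theta_n$, let $\hat\theta$ minimize $CV$ over $\Theta_n'$ to within $n^{-2}$.

**1 THEOREM:** *Let $p\in L^q(\mathbb R^d)$ for some $q>2$. There are a constant $a=a(q)\ge2$, numbers $\epsilon_n\to0$, and random variables $Z_n$ free of $\theta$ such that, almost surely, for all large $n$ and all $\theta\in\Theta_n$,*
$$|CV(\theta)-ISE(\theta)-Z_n|\le\epsilon_n\,ISE(\theta)+(\log n)^a/n.$$
*Consequently, for any sets $\Theta_n'$,*
$$ISE(\hat\theta)\le(1+o(1))\inf_{\Theta_n'}ISE+O\big((\log n)^a/n\big)\quad a.s.\qquad\square$$

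The next theorem gives conditions under which the additive term has no effect.

**2 THEOREM:** *Let $p\in L^q(\mathbb R^d)$ for some $q>2$. Then*
$$ISE(\hat\theta)\big/\inf_{\Theta_n'}ISE\to1\quad a.s.$$
*under either of the following conditions:*

*(a) $\min(k/n,\tau^d)\le(\log n)^{-a-1}$ throughout $\Theta_n'$;*

*(b) $\Theta_n'$ is arbitrary, and $E|X_1|^s<\infty$ for some $s\ge0$ with $s>2-d$.*

*Without either condition, if $\Theta_n'$ contains all fixed bandwidths, then*
$$\limsup_n\ ISE(\hat\theta)\big/\inf_\tau ISE(n,\tau)\le1\quad a.s.\qquad\square$$

Condition (b) always holds when $d\ge3$. Burman and Nolan count $X_i$ as its own first neighbor, so their Lemma 4 is contained in part (a), with $\Theta_n'=\{(k-1,tk/n):n^\delta\le k\le n^{1-\delta}\}$.

On the line, moments of every order below one do not suffice for (b), and the additive term in Theorem 1 cannot be made $o(1/n)$.

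**3 THEOREM:** *Let $p$ be the standard Cauchy density, and let $\Theta_n'=\{(k,\infty):|k-n/2|\le M\sqrt n\}$. If $M$ is large enough, there is a $c>0$ such that*
$$\liminf_n\ \mathbf P\Big\{ISE(\hat\theta)\ge(1+c)\min_{\Theta_n'}ISE+c/n\Big\}>0.\qquad\square$$

No attempt is made to optimize $a$. The borderline case $q=2$ is not settled here.

## 4. Proofs

Since $p\in L^1$, we may assume $2<q\le3$. Put $\beta=1-1/q$ and $\gamma=2-1/\beta$, so that $0<\gamma\le1/2<\beta$. With $|E|$ denoting Lebesgue measure, Hölder's inequality gives
$$PE\le C|E|^\beta.\tag{1}$$
Constants $c,C>0$ do not depend on $n$ or $\theta$. The letter $\ell$ denotes a constant times a power of $\log n$, the power depending only on $q$. All three may change from line to line, and $n$ is large. Write
$$L=ISE(\theta),\quad u=k/n,\quad m=\min(u,\tau^d),\quad V=1/(nm),\quad T=m^{\gamma-1}.$$

Call a quantity *negligible* if its absolute value is at most $\epsilon_n(L+V)+\ell/n$, for nonrandom $\epsilon_n\to0$ free of $\theta$. The quantities
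$$\ell T/n\qquad\text{and}\qquad\ell\sqrt{(L+V)T/n}\tag{2}$$
are negligible. Indeed $T/n=Vm^\gamma$, and either $\ell m^\gamma\le1/\log n$ or $nV$ is at most a power of $\log n$. The second claim then follows from $2xy\le x^2+y^2$.

**Standard tools.** Let $P_n=n^{-1}\sum_i\delta_{X_i}$. In the *Poisson model* the sample is replaced by a Poisson process of intensity $nP$, and the divisor $n$ is kept. Expectations there are computed by the Mecke formula (Last and Penrose 2017, Theorem 4.1):
$$E\sum_iF(X_i,\{X_j\}_{j\ne i})=n\int EF(x,\{X_j\})\,P(dx).$$
"With high probability" (w.h.p.) means outside an event of probability $O(n^{-A})$, where $A$ can be made as large as we wish by changing constants. Conditioning on exactly $n$ points costs a factor $O(\sqrt n)$. So statements that hold w.h.p. in the Poisson model hold w.h.p. for the sample.

In both models, the Vapnik–Červonenkis relative deviation bound (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1) gives, w.h.p.,
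$$|(P_n-P)B|\le C\big(\sqrt{PB\log n/n}+\log n/n\big)\quad\text{for all balls and cubes }B.\tag{3}$$

Bernstein's inequality is used in the following form. A sum of independent centered variables, each bounded by $b$ and with total variance $\sigma^2$, is w.h.p. at most $C(\sigma\sqrt{\log n}+b\log n)$ in size. This holds in Hilbert space (Pinelis 1994). It also holds for Poisson integrals $(P_n-P)f$, with $\sigma^2=Pf^2/n$ and $b=\|f\|_\infty/n$.

For a symmetric degenerate kernel $K$ and a sample of size $n$, w.h.p.,
$$\Big|\sum_{i\ne j}K(X_i,X_j)\Big|\le\ell\Big(n(EK^2)^{1/2}+\big(n\sup_xEK(x,X_1)^2\big)^{1/2}+\|K\|_\infty\Big).\tag{4}$$
This follows from Giné, Latała and Zinn (2000, Proposition 2.4 and Section 2.5), with a moment of order $C\log n$.

**The decomposition.** Put
$$\xi(x,t)=\frac1n\sum_{X_j\ne x}\omega_t(x-X_j)-\omega_t*p(x),\qquad\Delta=\frac1n\sum_i\xi(X_i,h_i).$$
Expanding the square gives
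$$CV=L-\|p\|_2^2-\frac{2n}{n-1}\Delta-\frac2{n-1}\int\tilde p\,p.\tag{5}$$

Fix $b_0\in(3/(1+\beta),2)$, so that $b_0>3/2$ and $b_0\beta>1$. Let $\rho$ be a power of 2, constant on each dyadic block of values of $n$, with $\rho^d\asymp n^{-b_0}$. Until the proof of Theorem 1, $\theta$ is fixed and $\rho\le\tau\le n^2$.

Following Burman and Nolan, introduce the deterministic radii
$$g_v(x)=\min\big(\tau,\ \inf\{t:PB(x,t)\ge v\}\big),\qquad g=g_u.$$
They are 1-Lipschitz, and by (1) they are at least $\rho$ when $v\ge u/2$. Define $\tilde p_g$ and $\Delta_g$ by putting $g(X_i)$ in place of $h_i$.

A dot denotes the operator $-t\,\partial/\partial t$. The function $\dot\omega_t$ has integral zero, is supported in $B(0,t)$, and is bounded by $Ct^{-d}$. Since $w'$ has bounded variation, $t^d\dot\omega_t$ is a signed mixture, of bounded total variation, of indicators of balls $B(0,r)$ with $r\le t$. With $\chi_i(t)=1\{t<g(X_i)\}-1\{t<h_i\}$,
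$$\Delta-\Delta_g=\frac1n\sum_i\int_0^\infty\chi_i(t)\,\dot\xi(X_i,t)\frac{dt}t.\tag{6}$$

Let $I_j=[2^j,2^{j+1})$. For each of the $O(\log n)$ integers $j$ such that $I_j$ meets $[\rho,n^2]$, partition $\mathbb R^d$ into cubes of diameter $2^{j-2}$, the partitions being nested. These are the cubes of *level* $j$, and $\sum_Q$ runs over the cubes of all these levels. For $Q$ of level $j$, let $Q^*$ be the set of points within distance $2^{j+2}$ of $Q$.

Let $W_Q$ be the part of (6) with $X_i\in Q$ and $t\in I_j$. It depends only on the observations in $Q^*$. Put $W=\sum_QW_Q$. Then $\Delta=\Delta_g+W$ whenever all $h_i\ge\rho$.

The next three lemmas are proved in the Appendix.

**4 LEMMA:** *Let $\psi_{x,t}(y)=(1-|y-x|^2/t^2)_+$, and let $\sigma$ be surface measure (counting measure if $d=1$). For every configuration of points, every $x$ and every $t>0$,*
$$\frac cn\sum_{|X_i-x|\le t/2}\min(h_i/t,1)^2\le Ct\int_{\partial B(x,t)}\tilde p\,d\sigma+\int_{B(x,t)}|\tilde p-p|+(P_n-P)\psi_{x,t}.\quad\square$$

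**5 LEMMA:** *For a sample of size $n$, w.h.p. $V\le CL+(\log n)^2/n$.* $\square$

**6 LEMMA:** *In the Poisson model, let $Y_Q$ depend only on the points in $Q^*$. Suppose that $E(\sum|Y_Q|)^2\le n^C$, and that w.h.p. $|Y_Q|\le b_Q$ for all $Q$, with $b_Q$ nonrandom. Put $b=\sup b_Q$. Then w.h.p.*
$$\Big|\sum_Q(Y_Q-EY_Q)\Big|\le\ell b+\ell\min\Big(\sum b_Q^2,\ b\sum E|Y_Q|\Big)^{1/2}+\frac1n.\quad\square$$

In both applications below, $\sum|Y_Q|\le n^C(1+N)^2$, where $N$ is the number of points. So the moment condition holds.

Call $k$ *large* if $k\ge(\log n)^2$, and *small* otherwise. For small $k$ we have $V\ge(\log n)^{-2}$, so any term $O(n^{-c})$ is negligible.

For large $k$ put $\eta=C_0\sqrt{k\log n}/n$, with $C_0$ a large constant. Then $\eta\le u/2$. Let
$$g^\pm=g_{u\pm\eta},\qquad\delta_j(x)=\int_{I_j}1\{g^-(x)\le t<g^+(x)\}\frac{dt}t.$$
A cube $Q$ of level $j$ is *active* if $\delta_j>0$ somewhere on it. Put $\Gamma_Q=\eta+\int_Q\delta_j\,dP$ for active cubes, and $\Gamma_Q=0$ for the others.

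**7 LEMMA:** *Let $k$ be large, and put $b_Q=C\eta\Gamma_Q/|Q|$. W.h.p., $|W_Q|\le b_Q$ for all $Q$, and*
$$\sum_Qb_Q^2\le\ell(L+V)T/n,\qquad\|\tilde p-\tilde p_g\|_2^2\le\ell(L+V).\quad\square$$

PROOF OF LEMMA 7: By (3), $|(P_n-P)B|\le\eta/2$ for every ball with $PB\le2u$. Hence $g^-(X_i)\le h_i\le g^+(X_i)$ for all $i$.

An active cube has $PQ^*\ge u/2$. So there are at most $\ell n$ active cubes, each has $|Q|\ge cu^{1/\beta}$, and
$$\sum_{Q\text{ active}}\frac{\eta^2}{|Q|}\le\frac{C\eta^2}{u^2}\sum_Q\frac{(PQ^*)^2}{|Q^*|}\le\frac{\ell\eta^2}{u^2}\|p\|_2^2\le\ell V.\tag{7}$$

Let $\delta(x)=\log\min(g^+(x)/g^-(x),2)$. Suppose $\delta(x)>0$, and put $r=g^-(x)$. Integrate Lemma 4 against $dt/t$ over $r\le t\le\min(g^+(x),2r)$, using three facts:

- observations in $B(x,r/2)$ have $h_i\ge r/2$;
- the shell swept out has probability at most $2\eta$;
- $|(P_n-P)\psi_{x,t}|\le\eta$, since $\psi_{x,t}$ is a mixture of indicators of balls.

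The result is
$$\delta(x)\,PB(x,r/2)\le C\eta+C\int_{B(x,2r)}|\tilde p-p|.$$
If $r\in I_j$, the level $j$ cube containing $x$ lies in $B(x,r/2)$. Therefore
$$F_Q:=\int_Q\delta\,1\{g^-\in I_j\}\,dP\le C\eta+C\int_{Q^*}|\tilde p-p|.$$
Also $F_Q=0$ unless $Q$ is active. By (7) and the Cauchy–Schwarz inequality, $\sum F_Q^2/|Q|\le\ell(L+V)$.

Now $\delta_j\le\delta$, and $\delta_j(x)=0$ if $g^-(x)\ge2^{j+1}$. So $\int_Q\delta_j\,dP\le\sum_{Q'\subset Q}F_{Q'}$. The volumes of these subcubes add up to at most $\ell|Q|$, and each cube lies in at most $\ell$ others. Cauchy–Schwarz and (7) now give
$$\sum_Q\Gamma_Q^2/|Q|\le\ell(L+V).\tag{8}$$

By Bernstein's inequality, w.h.p. for all $Q$,
$$\frac1n\sum_{X_i\in Q}\int_{I_j}|\chi_i(t)|\frac{dt}t\le\int_Q\delta_j\,dP_n\le C\Gamma_Q.$$
The mixture representation of $\dot\omega_t$ gives $|\dot\xi(X_i,t)|\le C\eta t^{-d}$ for almost all $t\le g^+(X_i)$. Hence $|W_Q|\le b_Q$. Similarly,
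$$|\tilde p-\tilde p_g|\le C\sum_Q\Gamma_Q|Q|^{-1}1_{Q^*}.$$
The sets $Q^*$ overlap at most $\ell$ times, and $\eta^2/|Q|\le\ell u^{\gamma-1}/n\le\ell T/n$ for active cubes. Both remaining claims follow from (8). $\square$

**8 LEMMA:** *In the Poisson model, $W-EW$ is w.h.p. negligible.* $\square$

PROOF OF LEMMA 8: For large $k$, combine Lemmas 6 and 7 with (2).

Let $k$ be small. If $\chi_i(t)\ne0$, then either $PB(X_i,t)\le u$ or $P_nB(X_i,t)\le u$. By (3), both are then at most $\ell/n$. This ball contains $Q$ when $X_i\in Q$ and $t\in I_j$. So w.h.p.
$$|W_Q|\le\ell n^{-2}\rho^{-d}\le\ell n^{b_0-2}\quad\text{for all }Q.$$
Also $E|\dot\xi(x,t)|\le Ct^{-d}PB(x,t)$, and
$$\int PB(x,t)\,P(dx)\le Ct^d\|p\|_2^2.\tag{9}$$
Thus $\sum E|W_Q|\le\ell$, and Lemma 6 gives $W-EW=O(n^{-c})$. $\square$

**9 LEMMA:** *In the Poisson model, $EW$ is w.h.p. negligible.* $\square$

The qualifier is needed because the bound on the number $EW$ involves the random loss $L$.

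PROOF OF LEMMA 9: *Step 1: a formula for the bias.* Put $\lambda=\lambda(x,t)=nPB(x,t)$ and $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$. Let $r_j(x)$ be the distance from $x$ to the $j$th nearest point of the process.

Add a point $y$ to the process. If $|x-y|\le r_{k-1}(x)$, the $k$th distance becomes $r_{k-1}(x)$. Otherwise the new $k$th distance and $r_{k-1}(x)$ are both at most $|x-y|$, and the kernel with either bandwidth vanishes at $x-y$. The Mecke formula therefore gives $E\Delta_g=0$ and
$$\begin{aligned}E\Delta&=\int E\big[\omega_{r_{k-1}(x)\wedge\tau}*p(x)-\omega_{r_k(x)\wedge\tau}*p(x)\big]P(dx)\\&=\int\!\!\int_0^\tau\pi_{k-1}(\lambda)\ \dot\omega_t*p(x)\,\frac{dt}t\,P(dx).\end{aligned}\tag{10}$$

For $t<\rho$ we have $\lambda\le Cnt^{d\beta}\le n^{-c}$, and $\chi_i(t)\ne0$ requires $k$ other points in $B(X_i,t)$. By (9), the range $t<\rho$ contributes at most
$$C\int\!\!\int_0^\rho\frac{\lambda^k}{nt^d}\frac{dt}t\,P(dx)\le Cn^{-c(k-1)}=o(1/k)$$
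both to (10) and to the mean absolute value of (6). It remains to bound the part of (10) with $t\ge\rho$.

*Step 2: reduction to cubes.* Let $\kappa=\pi_{k-1}+\pi_k$. This function decreases on $[k,\infty)$. Since $k\ge2$,
$$\kappa(\lambda)\le Ck^{-1/2}\min(1,\lambda/k),\qquad\int_0^\Lambda\kappa\le C\min(1,\Lambda/k)^2.\tag{11}$$
The first bound follows from $\pi_j(\lambda)=\lambda\pi_{j-1}(\lambda)/j$ and Stirling's formula. The second follows from $\int_0^\Lambda\pi_{j-1}=\mathbf P\{\mathrm{Poisson}(\Lambda)\ge j\}\le\Lambda^2/(j(j-1))$.

For every integer $l$ define $v_l=2^{ld}/u$ and
$$\Omega_l(y)=2^{-ld}\int_{|z|\le2^{l+3}}|p(y+z)-p(y)|\,dz,\qquad a_l=\min(\Omega_l,1/v_l).$$
For $Q$ of level $j$ put $A_Q=\inf_{y\in Q^*}\sum_{l\ge j}a_l(y)$. Note that $A_Q\le Cu/|Q|$.

Take $x\in Q$, $y\in Q^*$, $l\ge j$ and $t\in I_l$. Because $\dot\omega_t$ has integral zero, $|\dot\omega_t*p(x)|\le C\Omega_l(y)$. It is also at most $C\lambda/(nt^d)$. Since $\lambda\pi_{k-1}(\lambda)=k\pi_k(\lambda)$,
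$$\pi_{k-1}(\lambda)\,|\dot\omega_t*p(x)|\le C\kappa(\lambda)\,a_l(y).$$

Suppose $2g(x)<\tau$, so that $\lambda(x,g(x))=k$. For any $t'\in[g(x),2g(x)]$, monotonicity of $\kappa$ bounds the inner integral in (10) over $t>2g(x)$ by $C\kappa(\lambda(x,t'))A_Q$. Here $Q$ is the cube containing $x$ at the level of $t'$. Averaging over $t'$ gives, up to a negligible term,
$$|EW|\le C\sum_QA_QJ_Q\,PQ,\qquad J_Q=\frac1{PQ}\int_Q\int_{I_j}f(x,t)\frac{dt}t\,P(dx),\tag{12}$$
where $f(x,t)=\kappa(\lambda)1\{t<\min(\tau,2g(x))\}$, and $J_Q=0$ if $PQ=0$.

For large $k$, also set $f=0$ outside $g^-(x)\le t<g^+(x)$. In the discarded range $|\lambda-k|\ge C_0\sqrt{k\log n}$, so $\kappa\le n^{-4}$. The change in (12) is at most $\ell n^{-2}$.

*Step 3: the weights.* Put $\alpha_Q=\min(1,PQ^*/u)$ and $\phi=\sum_QA_Q\alpha_Q1_{Q^*}$. We claim that
$$\|\phi\|_2\le\epsilon(u),\qquad\|\phi\|_\infty\le\ell u^{\gamma-1}\le\ell T,\tag{13}$$
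where $\epsilon$ is a bounded function with $\epsilon(u)\to0$ as $u\to0$.

The numbers $o_l=\|\Omega_l\|_q$ are bounded. They tend to zero as $l\to-\infty$, by continuity of translation in $L^q$. Since $\|\Omega_l\|_1\le C$,
$$\|a_l\|_q\le C\min(o_l,v_l^{-\beta}).$$
Let $\alpha_j$ be the sum of $\alpha_Q1_{Q^*}$ over the cubes of level $j$. It is bounded and has integral at most $Cv_j$. So $\|\alpha_j\|_r\le Cv_j^{\beta-1/2}$, where $1/r=1/2-1/q$. As $\phi\le\sum_{j\le l}a_l\alpha_j$, Hölder's inequality gives
$$\|\phi\|_2\le C\sum_{l\in\mathbb Z}\min(o_l,v_l^{-\beta})\,v_l^{\beta-1/2}=:\epsilon(u).$$
The terms are at most $C\min(v_l^{\beta-1/2},v_l^{-1/2})$. The terms with $v_l$ in a fixed compact subset of $(0,\infty)$ are bounded in number, and they tend to zero with $u$. This proves the first claim.

For the second, $A_Q\le|Q^*|^{-1/q}\sum_{l\ge j}\|a_l\|_q\le\ell|Q|^{\beta-1}$. By (1),
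$$A_Q\alpha_Q\le\ell\min\big(u/|Q|,\ |Q|^{2\beta-1}/u\big)\le\ell u^{\gamma-1}.$$
The sets $Q^*$ overlap at most $\ell$ times, so (13) follows.

*Step 4: comparison with the loss.* For $Q$ of level $j$ let
$$M_Q=n^{-1}\#\{i:X_i\in Q,\ h_i\ge2^{j-2}\},\qquad Y_Q=A_QJ_QM_Q.$$
These depend only on the points in $Q^*$. If $J_Q>0$, some $x\in Q$ has $g(x)>2^{j-1}$. Then $\tau>2^{j-1}$, and $PB(z,2^{j-2})\le u$ for every $z\in Q$. It follows that $PQ\le u$ and
$$EM_Q\ge PQ\cdot\mathbf P\{\mathrm{Poisson}(k)\le k-1\}\ge c\,PQ.$$
So the sum in (12) is at most $C\sum EY_Q$.

Integrate Lemma 4 over $Q\times I_j$ against $f(x,t)\,P(dx)\,dt/(t\,PQ)$. In the surface term use $\tilde p\le p+|\tilde p-p|$ and $d\lambda=n\big(\int_{\partial B(x,t)}p\,d\sigma\big)dt$. By (11),
$$cJ_QM_Q\le\frac{C\alpha_Q^2}n+\frac{C\alpha_Q}{\sqrt k}\int_{Q^*}|\tilde p-p|+(P_n-P)\Psi_Q,$$
where $\Psi_Q$ is nonrandom and $0\le\Psi_Q\le Ck^{-1/2}\alpha_Q1_{Q^*}$. Multiply by $A_Q$ and sum, using $\alpha_Q/n\le PQ^*/k$:
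$$c\sum_QY_Q\le C\|\phi\|_2\big(\|p\|_2/k+\sqrt{L/k}\big)+(P_n-P)\Psi,\qquad0\le\Psi\le Ck^{-1/2}\phi.$$

The first term is negligible by (13) when $u\le1/\log n$. It is also negligible when $u>1/\log n$, because then $1/k\le\log n/n$. Further, $\|\Psi\|_\infty\le\ell T$ and
$$P\Psi^2\le Ck^{-1}\|\phi\|_\infty\|\phi\|_2\|p\|_2\le\ell TV.$$
By Bernstein's inequality and (2), $\sum Y_Q$ is w.h.p. negligible.

*Step 5: concentration.* It remains to show that $\sum(Y_Q-EY_Q)$ is w.h.p. negligible. By (3), $M_Q\le2PQ+C\log n/n$. By (11), $J_Q\le Ck^{-1/2}\alpha_Q$.

For small $k$ these bounds give $Y_Q\le\ell\|\phi\|_\infty/n\le\ell n^{-\gamma}$, and $\sum EY_Q\le CP\phi\le C$. Lemma 6 gives a deviation $O(n^{-c})$.

For large $k$, $J_Q=0$ unless $Q$ is active, and $J_Q\,PQ\le Ck^{-1/2}\Gamma_Q$. Thus
$$Y_Q\le Cuk^{-1/2}\Gamma_Q/|Q|\le C\eta\Gamma_Q/|Q|.$$
Lemmas 6 and 7 complete the proof. $\square$

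**10 LEMMA:** *There are numbers $t_n\ge0$, free of $\theta$, with the following property. For a sample of size $n$, with $\zeta_n=(P_n-P)\min(p,t_n)$, the difference $\Delta_g-\zeta_n$ is w.h.p. negligible.* $\square$

PROOF OF LEMMA 10: Put $H(x,y)=\omega_{g(x)}(x-y)$ and $\bar p(y)=\int H(x,y)P(dx)$. At each $x$, either $g(x)=\tau$ or $PB(x,g(x))=u$. Using (1), $m\ge n^{-2}$ and $\gamma\le1/2<\beta$, we get
$$PB(x,g(x))\le CTg(x)^d,\qquad g(x)^{-d}\le\tau^{-d}+Cu^{-1/\beta}\le CnT.$$
The Hardy–Littlewood maximal inequality in $L^2$ gives $\int g^{-d}dP\le\tau^{-d}+C/u\le CnV$.

The points $x$ with $g(x)\in I_j$ and $H(x,y)>0$ lie in boundedly many cubes of level $j$, each of probability at most $CT2^{jd}$. Hence $\bar p\le\ell T$. We also have
$$H\le CnT,\qquad\int H(x,y)P(dy)\le CT,\qquad EH(X_1,X_2)^2\le CnTV.$$
Apply (4) to the degenerate part of the symmetrization of $H$. Hoeffding's decomposition gives, w.h.p.,
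$$|\Delta_g-(P_n-P)\bar p|\le\ell\big(\sqrt{TV/n}+T/n\big),$$
which is negligible.

Next we show that $B:=\|\bar p-p\|_2^2$ satisfies, w.h.p.,
$$B\le\ell_0(L+V)\tag{14}$$
for a fixed factor $\ell_0\ge1$ of type $\ell$. For large $k$ this follows from Lemma 7, since Bernstein's inequality in $L^2$ gives $\|\tilde p_g-\bar p\|_2^2\le\ell V$. For small $k$, the bound $\bar p(y)\le C\sum_j2^{-jd}PB(y,2^{j+1})$, summed over the levels, gives $B\le\ell$, and hence $B\le\ell V$.

Put $\mu=\ell_0(\log n)^2$ and $e(t)=\int_{\{p>t\}}p^2$. Let $t_n$ minimize $e(t)+\mu^2t/n$ over $t\ge0$. For $t'=2\|\bar p\|_\infty$ we have $e(t')\le4B$. Therefore
$$e(t_n)+\mu^2t_n/n\le D:=4B+\mu^2t'/n.$$
Let $\bar t=\max(t',t_n)$ and $f=\bar p-\min(p,t_n)$. Then $|f|\le\bar t\le nD/\mu^2$. Splitting at $p=\bar t$ gives
$$Pf^2\le\bar t\,\|f\|_2^2+\bar t\,e(\bar t)\le C\bar tD.$$
By Bernstein's inequality and (14), w.h.p.,
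$$|(P_n-P)f|\le CD\log n/\mu\le C(L+V)/\log n+\ell T/n.\qquad\square$$

PROOF OF THEOREM 1: By (1) and (9), the expected number of triples with two observations within $\rho$ of a third is $O(n^{3-b_0(1+\beta)})$. The expected number of pairs within distance $\rho$ is $O(n^{2-b_0})$. Apply Markov's inequality at the end of each dyadic block, and then the Borel–Cantelli lemma. Almost surely, for large $n$, every $R_i$ exceeds $\rho$ for every $k\ge2$, and at most $\sqrt n$ pairs lie within distance $\rho$.

Take a grid of mesh $n^{-6}$ in $[\rho,n^2]$, starting at $\rho$. There are $O(n^9)$ pairs $(k,\tau)$ with $\tau$ in the grid. Apply Lemmas 5, 8, 9 and 10 with a union bound. Almost surely, for large $n$, all these pairs satisfy
$$\Delta-\zeta_n\ \text{is negligible},\qquad V\le CL+C(\log n)^2/n.\tag{15}$$

For any other $\tau\in[\rho,\infty]$, pass to the largest grid point below it. Each $\omega_{h_i}$ changes by $O(n^{-2})$ in the uniform norm. So $\Delta$ changes by $O(n^{-2})$, $\sqrt L$ by $O(1/n)$, and $V$ by a bounded factor. Thus (15) persists.

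If $\tau<\rho$, then all $h_i=\tau$ and $V=1/(n\tau^d)\ge c\sqrt n$. Since $\|\tilde p\|_2^2\ge V\|\omega\|_2^2$, we have $V\le CL$. The bound on the number of close pairs gives
$$|\Delta|\le CV/\sqrt n+C(1+\sqrt L).$$
By the strong law, $|\zeta_n|\le P_np+Pp\le C$ eventually. So (15) holds here too.

Finally, insert (15) in (5), whose last term is $O((1+L)/n)$, and take $Z_n=-\|p\|_2^2-2n\zeta_n/(n-1)$. $\square$

PROOF OF THEOREM 2: By Theorem 1, it suffices to show that $nL/(\log n)^a\to\infty$ almost surely, uniformly over the family used for comparison. If $m\le(\log n)^{-a-1}$ this follows from (15), which proves (a). Suppose from now on that $m>(\log n)^{-a-1}$. By (1) and (3), all $h_i\ge1/\ell$.

Assume (b), and choose $K_0$ with $PB(0,K_0)\ge1/2$. We have $h_i=h(X_i)$, where $h(x)=\min(\tau,r_{k+1}(x))$ is 1-Lipschitz. Any kernel that meets $B(0,K_0)$ therefore has $2h_i\ge h(0)-K_0$. If $h(0)$ exceeds a large constant $K_1$, then $\int_{B(0,K_0)}\tilde p\le1/4$, and so $L\ge c$. We may thus assume $h_i\le K_1+|X_i|$.

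Define
$$\Phi(y)=\begin{cases}(1+y^2)^{1/2},&d=1,\\ \log(1+|y|^2),&d=2,\\ -(1+|y|^2)^{1-d/2},&d\ge3.\end{cases}$$
Its Laplacian is strictly positive. So its mean over a sphere of radius $r$ about $z$ exceeds $\Phi(z)$, and does so by at least $c\min(r,1)^2$ if $|z|\le K_0$. Hence $\int\Phi\tilde p-P_n\Phi\ge1/\ell$.

For some $\epsilon>0$, $|\Phi(y)|\le C(1+|y|)^{s-\epsilon}$. The $s$th moments of $P_n$ and $\tilde p$ are bounded, by the strong law. Therefore, for $R\ge1$,
$$\frac1\ell\le\Big|\int_{B(0,R)}\Phi\,(\tilde p-p)\Big|+\big|(P_n-P)(\Phi1_{B(0,R)})\big|+CR^{-\epsilon}.$$
Take $R$ to be a large power of $\log n$. The Cauchy–Schwarz and Bernstein inequalities then give $L\ge(\log n)^{-C}$. This proves (b).

For the last assertion let $k=n$. The Fourier transform of $\omega$ satisfies $1-\hat\omega(z)\ge c\min(|z|,1)^2$. Restrict Plancherel's identity to a fixed annulus on which $|\hat p|\ge1/2$. By Bernstein's inequality, the empirical characteristic function is within $\ell/\sqrt n$ of $\hat p$ in the $L^2$ norm of this annulus. Hence
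$$\sqrt L\ge c\min(\tau,1)^2-\ell/\sqrt n\ge(\log n)^{-C}.\qquad\square$$

PROOF OF THEOREM 3: Now let $g(x)=(1+x^2)^{1/2}$. The points $x\pm g(x)$ have product $-1$. It follows that
$$PB(x,g(x))=1/2,\qquad p(x+g(x))+p(x-g(x))=1/\pi.\tag{16}$$
Thus $g$ is the population radius for $k=n/2$. It is proportional to $p^{-1/2}$, as in Abramson (1982), and here it gives no bias at all. Substituting $y=\tan\varphi$ and $x=\tan(\varphi+v)$, and using the symmetry of $\omega$,
$$E\tilde p_g(y)=\frac1\pi\int_{|v|<\pi/2-|\varphi|}\cos(\varphi+v)\,\omega\Big(\frac{\sin v}{\cos\varphi}\Big)dv=\frac{\cos^2\varphi}\pi=p(y).$$
Since $g\ge1$, it follows that $\|\tilde p_g-p\|_2=O_p(n^{-1/2})$.

Write $k=n/2+s\sqrt n$ and $\nu_n=\sqrt n(P_n-P)$. All remainders below are uniform in $i$ and in $|s|\le M$. The process $\nu_n$, indexed by intervals, is bounded in probability and asymptotically equicontinuous. Since $p$ is Lipschitz and $P_nB(X_i,h_i)=(k+1)/n$, (16) gives
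$$\sqrt n\,(h_i-g(X_i))=\pi(s-z_i)+o_p(1),\qquad z_i=\nu_nB(X_i,g(X_i)).$$

Let $K_x=\partial_t\omega_t(\cdot-x)$ at $t=g(x)$, and put $D=\pi\int K_x\,P(dx)$. The function $D$ is bounded and square integrable. It is nonzero, because $\int\Phi K_x>0$ for the strictly convex function $\Phi(y)=(1+y^2)^{1/2}$, while $\int\Phi|K_x|\le C$.

The map $t\mapsto\omega_t\in L^2$ has a bounded, uniformly continuous derivative on $t\ge1/2$. With the law of large numbers this gives, in $L^2$,
$$\sqrt n\,(\tilde p-p)=F_n+sD+o_p(1),$$
where $F_n=\sqrt n(\tilde p_g-p)-\pi n^{-1}\sum_iz_iK_{X_i}$. Note that $F_n$ is free of $s$ and $M$, and $\|F_n\|_2=O_p(1)$.

By (6), equicontinuity, and the mixture representation of $\dot\omega_t$,
$$n(\Delta-\Delta_g)=\frac\pi n\sum_i(s-z_i)\,\nu_nK_{X_i}+o_p(1).$$
The coefficient of $s$ is $\nu_nD+o_p(1)$, since the difference is $\sqrt n$ times a degenerate V-statistic with bounded kernel. So by (5), for some $C_n$ free of $s$,
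$$nL=\|F_n+sD\|_2^2+o_p(1),\qquad nCV=\|F_n+sD\|_2^2-2s\,\nu_nD+C_n+o_p(1).$$
The vertices of these two parabolas differ by $\nu_nD/\|D\|_2^2$.

As $D$ is not constant, $\nu_nD$ has a nondegenerate normal limit. For a large $C$, the event $\{1\le|\nu_nD|\le2,\ \|F_n\|_2\le C\}$ therefore has probability bounded away from zero. Choose $M$ so that both vertices lie in $[-M+1,M-1]$ on this event. There
$$n\min_{\Theta_n'}ISE\le C^2+o_p(1),\qquad n\big(ISE(\hat\theta)-\min_{\Theta_n'}ISE\big)\ge\|D\|_2^{-2}+o_p(1).\qquad\square$$

## Appendix

PROOF OF LEMMA 4: By translation and scaling, take $x=0$ and $t=1$. Write $B$ for the unit ball, $S$ for its boundary, and $\psi=\psi_{0,1}$. We first show that, for every ball $D=B(z,r)$,
$$\frac1{|D|}\int_D\psi-\psi(z)\le\frac{C\sigma(S\cap D)}{|D|}-c\min(r,1)^2\,1\{|z|\le1/2\}.\tag{17}$$

Suppose $|z|\ge1$. A point of $D\cap B$ that moves in the direction $z/|z|$ gets closer to $z$ until it leaves $B$. So it leaves through $S\cap D$. Projecting along this direction gives $|D\cap B|\le2\sigma(S\cap D)$, and (17) follows.

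Suppose $|z|<1$ and $r\le2$. The average of $1-|y|^2$ over $D$ is $\psi(z)-r^2d/(d+2)$. The function $\psi$ equals $1-|y|^2$ on $B$, and exceeds it by at most 8 on $D\setminus B$. The projection $y\mapsto y/|y|$ onto the convex set $B$ does not increase the distance to $z$, so it maps $D\setminus B$ into $S\cap D$. Polar coordinates give $|D\setminus B|\le3^d\sigma(S\cap D)$, and (17) follows.

Suppose $|z|<1$ and $r>2$. Then $D\supset B$, so $\int_D\psi\le|B|\le\sigma(S\cap D)$. Also $\psi(z)\ge3/4$ if $|z|\le1/2$. This proves (17).

The kernel $\omega_h$ is a mixture of the uniform densities on $B(0,vh)$, $0<v\le1$, with a mixing law free of $h$. Averaging (17) gives
$$\omega_h*\psi(z)-\psi(z)\le C\int_S\omega_h(y-z)\,\sigma(dy)-c\min(h,1)^2\,1\{|z|\le1/2\}.$$
Take $(z,h)=(X_i,h_i)$, sum, and divide by $n$. The lemma follows because $P_n\psi-\int\psi\tilde p\le(P_n-P)\psi+\int_B|\tilde p-p|$. $\square$

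PROOF OF LEMMA 5: We may assume $m\le(\log n)^{-2}$. Work first in the Poisson model, and put $r^d=K\max(m,1/n)$ for a large constant $K$.

Choose $p_0>0$ so that $E=\{p\ge p_0\}$ has positive measure. By Lebesgue's density theorem, for small $r$ the points $y$ with $|B(y,4r)\setminus E|\le|B(0,r/2)|/2$ form a set of measure at least $|E|/2$. Among them choose at least $cr^{-d}$ points $y_l$ with disjoint balls $D_l=B(y_l,4r)$. Every ball of radius $r/2$ inside $D_l$ has expected count at least $c_1nr^d$, with $c_1$ free of $K$.

Call $l$ *screened* if $\tau\le r$, or if every ball $B(z,r)$ with $|z-y_l|=3r$ contains more than $k$ points. If $\tau>r$, then $nr^d=Kk$. Each ball $B(z,r)$ contains one of boundedly many fixed balls of radius $r/2$ centered on that sphere. By Chebyshev's inequality, $l$ is screened with probability at least $1/2$ when $K$ is large. These events are independent, and they do not involve the points in the inner balls $B(y_l,r)$.

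For screened $l$, the following two facts hold whatever the inner balls contain:

- if $|X_i-y_l|\le3r$, then $h_i\le4r-|X_i-y_l|$, so the kernel at $X_i$ is supported in $D_l$;
- if $|X_i-y_l|>3r$, then $h_i\le|X_i-y_l|-2r$, so $B(X_i,h_i)$ misses $B(y_l,r)$.

Condition on all points outside the screened inner balls. The counts $N_l$ in these balls are then independent Poisson variables with means at least $c_1nr^d\ge c_1K$. By the two facts,
$$n\int_{D_l}(\tilde p-p)=N_l-e_l,$$
where $e_l$ is fixed by the conditioning.

A Poisson law with mean $\lambda$ has atoms of size at most $C\lambda^{-1/2}$. So for large $K$, $|N_l-e_l|\ge c(nr^d)^{1/2}$ with conditional probability at least $1/2$. When this happens, Cauchy–Schwarz gives $\int_{D_l}(\tilde p-p)^2\ge c/n$. Since $r^{-d}\ge c(\log n)^2$, two applications of Hoeffding's inequality give, w.h.p.,
$$L\ge c/(nr^d)\ge c\min(V,1).$$

This transfers to a sample of size $n$. If $V>1$, then $m=\tau^d$ and $\|\tilde p\|_2^2\ge V\|\omega\|_2^2$. Hence $V\le C(L+1)\le CL$ in this case as well. $\square$

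PROOF OF LEMMA 6: Put $Y_Q'=Y_Q1\{|Y_Q|\le b_Q\}$. Outside an event of probability $O(n^{-A})$, $Y_Q'=Y_Q$ for all $Q$. By Cauchy–Schwarz, $\sum E|Y_Q-Y_Q'|\le1/n$ when $A$ is large.

Split the cubes into $O(\log n)$ classes, within each of which the sets $Q^*$ are disjoint. Within a class the $Y_Q'$ are independent and bounded by $b$. Their total variance is at most $\min(\sum b_Q^2,\ b\sum E|Y_Q|)$. Apply Bernstein's inequality to each class and add the bounds. $\square$
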